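# The edge of the Calogero gas at finite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ quantum particles in a harmonic well with inverse-square interactions, in the canonical ensemble at temperature $T=N^{1/3}/b$. The coupling is measured by the Dyson index $\beta$, with $\beta=2$ for free fermions. For every $\beta>0$ and $b\in(0,\infty]$, we prove that the imaginary time trajectories of the rightmost particles converge to a line ensemble. Its joint Laplace transforms, at small arguments, are given by an explicit convergent series that determines it. The resulting laws $F_{\beta,b}$ of the rightmost particle include all the Tracy–Widom laws ($b=\infty$) and the finite time generating function of the Kardar–Parisi–Zhang equation ($\beta=2$). For $\beta\ge2$ and $b<\infty$ we also obtain two terms of the right tail, and a Gumbel limit as $b\to0$. In this range, $F_{\beta,b}$ is the generating function of a partition function with a finite moment of order greater than one if and only if $\beta=2$.

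---

The rightmost of $N$ free fermions in the ground state of a harmonic trap obeys the Tracy–Widom (TW) law of the Gaussian Unitary Ensemble. This result has been deformed in two directions.

The first is temperature. Dean, Le Doussal, Majumdar and Schehr [1] showed that for $T=N^{1/3}/b$ the TW law is replaced by the Fredholm determinant of a thermal Airy kernel, which Johansson [3] had met in the matrix model of [2]. They observed that this determinant also solves the Kardar–Parisi–Zhang (KPZ) equation [5]. In the notation used below,

$$F_{2,b}(s)=\mathbb E\exp\big(-Z(t,0)\,e^{t/12-bs}\big),\qquad t=b^3, \tag{1}$$

where $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$, $\xi$ is white noise, and $Z(0,\cdot)$ is a delta mass. They asked whether this is a coincidence. The limit in the canonical ensemble was proved by Liechty and Wang [4]. Its imaginary time extension was developed in [6–8], and a bijective explanation of (1) was found in [9].

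The second direction is interaction. Short-range forces are expected to disappear at the edge, but the inverse-square force does not [10]. In units $\hbar=\omega=2m=1$, the Calogero gas [11] has Hamiltonian

$$H_N=\sum_{i=1}^N\Big(-\partial_i^2+\frac{x_i^2}4\Big)+\sum_{i<j}\frac{2\theta(\theta-1)}{(x_i-x_j)^2},\qquad \theta=\frac\beta2, \tag{2}$$

on the chamber $x_1>\dots>x_N$. Here $\beta>0$ is the Dyson index, never an inverse temperature. The ground state is $\Psi_0=\prod_{i<j}(x_i-x_j)^\theta e^{-|x|^2/4}$, with energy $E_0=N/2+\theta N(N-1)/2$. Thus $\Psi_0^2$ is the Gaussian $\beta$-ensemble. At $T=0$ its edge is described by the law $\mathrm{TW}_\beta$ [12] and, in imaginary time, by the Airy$_\beta$ line ensemble [13, 14].

Here we make both deformations at once. The determinants used at $\beta=2$ and the tridiagonal matrices used at $T=0$ are then unavailable. To our knowledge, no edge limit was known for any $\beta\neq2$ and $b<\infty$. We construct the limit and use it to test whether (1) survives a repulsive interaction.

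***Summary of results.*** We fix the boundary conditions in (2) by taking $\mathcal H=\Psi_0^{-1}(H_N-E_0)\Psi_0$ to be the closure, in $L^2(\Psi_0^2dx)$, of its restriction to symmetric polynomials. Then $e^{-\tau\mathcal H}$ is the Markov semigroup of Dyson's Brownian motion in a harmonic well.

Put $q=e^{-1/T}$. The Gibbs state defines a stationary process $x(\tau)$ of period $1/T$ by

$$\mathbb E\prod_{j=1}^nf_j(x(\tau_j))=\frac{\operatorname{Tr}\big[e^{-(1/T-\tau_n+\tau_1)\mathcal H}f_n\cdots f_2\,e^{-(\tau_2-\tau_1)\mathcal H}f_1\big]}{\operatorname{Tr}q^{\mathcal H}} \tag{3}$$

for $0\le\tau_1\le\dots\le\tau_n<1/T$. At $T=0$ this means the ground state expectation. The law of $x(0)$ is that of the particle positions in the canonical ensemble. We set

$$\alpha=\frac2\beta,\qquad R=N^{1/3},\qquad b_N=\frac RT,\qquad a_i^N(\tau)=N^{1/6}\Big(\frac{x_i(\tau/R)}{\sqrt\theta}-2\sqrt N\Big).$$

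**Theorem 1.** *Let $\beta>0$ and $b_N\to b\in(0,\infty]$. For each $j$, the curves $(a^N_1,\dots,a_j^N)$ converge in law, locally uniformly in $\tau$, to the first $j$ curves of a stationary ensemble $a_1\ge a_2\ge\cdots$. The ensemble is $b$-periodic if $b<\infty$. Its law depends only on $(\beta,b)$ and is continuous in $b\in(0,\infty]$.*

Write $F_{\beta,b}(s)=\mathbb P(a_1(0)\le s)$. By [12], $F_{\beta,\infty}$ is $\mathrm{TW}_\beta$. By [4, Theorem 2(b)] and [5], $F_{2,b}$ is given by (1).

To describe the limit, let $G_u(h,h')$ be the Feynman–Kac kernel of $\exp[u(\partial_h^2+(\alpha-1)h)]$ on $h>0$, with absorption at $0$. It is zero if an argument is negative. An argument $\partial$ stands for the derivative at $0$ in that variable. The weight of an excursion of duration $\lambda$ with successive jumps $k_1,\dots,k_r\in\mathbb R$ is

$$A_\lambda(k_1,\dots,k_r)=\int du\int dh\;G_{u_0}(\partial,h_1)\,G_{u_1}(h_1+k_1,h_2)\cdots G_{u_r}(h_r+k_r,\partial). \tag{4}$$

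The integral is over $h_i>0$ and $u_i>0$ with $u_0+\dots+u_r=\lambda$, and $du=du_1\cdots du_r$. For $r=0$, $A_\lambda=G_\lambda(\partial,\partial)$. The temperature enters through the Bose factor

$$C_b(k,\tau)=\frac{\alpha k\,e^{-k\tau}}{1-e^{-bk}},\qquad C_\infty(k,\tau)=\alpha k_+e^{-k\tau},\qquad k\in\mathbb R. \tag{5}$$

Take $n$ excursions carrying $r_1,\dots,r_n$ jumps. Number the $r=\sum r_j$ jumps consecutively, and let $j(v)$ be the excursion that carries jump $v$. Define

$$\mathcal M(\lambda,\tau)=\sum_{r_1,\dots,r_n\ge0}\ \sum_{\pi}\int\prod_{\{v<w\}\in\pi}C_b\big(k_w,\tau_{j(w)}-\tau_{j(v)}\big)\,dk_w\ \prod_{j=1}^nA_{\lambda_j}(k^{(j)}). \tag{6}$$

Here $\pi$ runs over the perfect matchings of the jumps, matched jumps satisfy $k_v=-k_w$, and $k^{(j)}$ lists the jumps of excursion $j$. All terms are nonnegative.

**Theorem 2.** *Let $\beta>0$, $b\in(0,\infty]$ and $0\le\tau_1\le\dots\le\tau_n<b$, and put $\delta=\min(1,b-\tau_n+\tau_1)$. There are $c,C>0$, depending only on $\beta$, such that for $\lambda_j>0$ with $\Lambda=\sum\lambda_j\le c\delta$,*

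$$\mathbb E\prod_{j=1}^n\sum_{i\ge1}e^{\lambda_ja_i(\tau_j)}=\mathcal M(\lambda,\tau). \tag{7}$$

*The terms of (6) with $r$ jumps add up to at most*

$$C^n\,(C\Lambda/\delta)^r\prod_j\lambda_j^{-3/2}, \tag{8}$$

*and $Cc\le1/2$. The identities (7) determine the law of the ensemble.*

As a check, take $\beta=2$ and $n=1$. The kernel of [1] gives

$$\mathbb E\sum_ie^{\lambda a_i}=\frac{e^{\lambda^3/12}}{2\sqrt\pi\,\lambda^{3/2}}\;\frac{\pi\lambda/b}{\sin(\pi\lambda/b)}.$$

The term $r=0$ of (6) is $1/(2\sqrt\pi\lambda^{3/2})$. For large $b$, the term $r=2$ produces the relative corrections $\lambda^3/12$ and $\pi^2\lambda^2/(6b^2)$.

The remaining results concern free or repulsive particles only.

**Theorem 3.** *Let $\beta\ge2$, $b<\infty$ and $t=\theta b^3$.*

*(i) As $s\to+\infty$,*

$$1-F_{\beta,b}(s)=\frac{e^{t/12-\theta bs}}{\sqrt{4\pi t}}\Big[1-\frac{(\theta-1)\,b}{\sqrt s}+o(s^{-1/2})\Big]. \tag{9}$$

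*(ii) As $b\to0$, the variable $\theta b\,a_1(0)+\frac12\log(4\pi t)$ converges to the Gumbel law $\exp(-e^{-u})$.*

The prefactor in (9) is the KPZ first moment $e^{t/12}\,\mathbb EZ(t,0)$ at time $t=\beta b^3/2$. The correspondence (1) therefore persists to leading order in the tail. The next order rules it out.

**Corollary.** *Let $\beta\ge2$ and $b<\infty$. There exist $\gamma>0$, $p>1$ and a random variable $Z\ge0$ with $\mathbb EZ^p<\infty$ such that $F_{\beta,b}(s)=\mathbb E\exp(-Ze^{-\gamma s})$ for all $s$ if and only if $\beta=2$.*

We use the method of high moments [18]. At $T=0$, Gorin, Xu and Zhang [13] combined it with Dunkl operators and obtained Brownian paths with jumps. We write the Dunkl operator on a bosonic Fock space, as in [16]; related path expansions for Jack measures appear in [17]. The new point is that the canonical trace becomes a free boson trace, up to an exponentially small error. A counting bound then controls all orders of the expansion uniformly in $N$.

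***Moments as sums over lattice paths.*** Let $s_{ij}$ exchange $x_i$ and $x_j$, and put

$$D_i=\partial_i+\theta\sum_{j\ne i}\frac{1-s_{ij}}{x_i-x_j},\qquad \Delta=\sum_iD_i^2,\qquad \mathcal E=\sum_ix_i\partial_i.$$

We use the following standard facts [15]. The $D_i$ commute, and $[\Delta,x_i]=2D_i$. The adjoint of $D_i$ in $L^2(\mathbb R^N,|\Psi_0|^2dx)$ is $x_i-D_i$. On symmetric polynomials, $\mathcal H=\mathcal E-\Delta$.

It follows that $U=e^{\Delta/2}$, acting on polynomials, satisfies

$$U\mathcal HU^{-1}=\mathcal E,\qquad Ux_iU^{-1}=x_i+D_i. \tag{10}$$

Thus the energy becomes the degree. A trace does not depend on the inner product, so for polynomial $f_j$ we may evaluate (3) degree by degree in any basis.

Our observables are

$$P_m=\sum_iX_i^m,\qquad X_i=\frac{x_i}{2\sqrt{\theta N}}=1+\frac{a_i^N}{2R^2}.$$

Put $z=x_1/\sqrt{\theta N}$ and $p_k=\sum_i(x_i/\sqrt{\theta N})^k$. For $k\ge1$ define $J_{-k}=p_k$ and $J_k=\alpha k\,\partial/\partial p_k$. Let $f$ be a polynomial in the $p_k$. The chain rule and the expansion of the divided differences give

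$$\frac{D_1(z^lf)}{\sqrt{\theta N}}=\mathbf 1_{l\ge1}\Big(1+\frac{(\alpha-1)l}N\Big)z^{l-1}f+\frac1N\sum_{\substack{k\ne0\\ l-1+k\ge0}}z^{l-1+k}J_kf. \tag{11}$$

To apply $UP_mU^{-1}$ to $f$, we apply $\frac12(z+D_1/\sqrt{\theta N})$ a total of $m$ times. We then sum over the particle label, which replaces $z^l$ by $p_l$, with $p_0=N$.

Hence $UP_mU^{-1}$ is $N$ times a sum over *excursions* of the exponent $l$. An excursion starts at $0$, stays nonnegative, and makes $m$ steps of the following kinds:

| Step | Move | Weight |
|---|---|---|
| up | $l\to l+1$ | $1/2$ |
| down | $l\to l-1$ | $\frac12\big(1+(\alpha-1)l/N\big)$ |
| down, with a jump $k\ne0$ | $l\to l-1+k$ | $J_k/(2N)$ |

If it ends at a height $l>0$, it returns to $0$ by a final jump of weight $J_{-l}/N$, which we place at step $m+1$. Later steps act on the left.

These operators are defined on the Fock space $\mathfrak F=\mathbb R[p_1,p_2,\dots]$ with independent variables $p_k$. The specialization from $\mathfrak F$ to symmetric polynomials in $N$ variables intertwines them, and it is bijective in degrees $d\le N$.

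On $\mathfrak F$, the normalized trace against $q^{\mathcal E}$ obeys Wick's theorem. The nonzero contractions are $\langle J_kJ_{-k}\rangle=\alpha k/(1-q^k)$ for $k\neq0$, and $e^{\tau\mathcal E}J_ke^{-\tau\mathcal E}=e^{-k\tau}J_k$.

Write $P_m(\tau)$ for $P_m$ at physical time $\tau/R$. The Fock space version of $\mathbb E\prod_jP_{m_j}(\tau_j)$ is therefore a numerical sum $\Sigma_N$ over $n$ excursions and over matchings of their jumps. A jump $-k$ in excursion $i$, matched with a later jump $k$ in excursion $j\ge i$, replaces the two operators by

$$R\,C_{b_N}(k/R,\tau_j-\tau_i). \tag{12}$$

The Supplementary Material analyzes this sum and proves the following.

**Proposition 4.** *There are $c\in(0,1)$ and $C$, depending only on $\beta$, with the following properties. Fix $n$, $\delta\in(0,1]$ and times $\tau_1\le\dots\le\tau_n$ with $\tau_n-\tau_1\le b_N-\delta$. Let $m_j\ge1$ and $M=\sum m_j$.*

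*(a) If $N\ge N_0(\beta,n,\delta)$ and $M\le c\delta R^2$, then*

$$\Big|\mathbb E\prod_jP_{m_j}(\tau_j)\Big|\le C^n\prod_jNm_j^{-3/2}.$$

*(b) If $M+n\le c\delta R^2$, $b_N\to b$ and $m_j/(2R^2)\to\lambda_j>0$, then (8) holds and*

$$\mathbb E\prod_j\tfrac12\big(P_{m_j}+P_{m_j+1}\big)(\tau_j)\longrightarrow\mathcal M(\lambda,\tau).$$

*(c) For all $N$, $i$, $u\in\mathbb R$ and $0\le\tau<b_N$,*

$$\mathbb E\,e^{u(a_i^N(\tau)-a_i^N(0))}\le e^{\alpha u^2\tau}.$$

***The edge process.*** We now prove Theorems 1 and 2. Fix finitely many times in $[0,b)$ and let $\nu^N_\tau=\sum_i\delta_{a_i^N(\tau)}$. Take $m$ even, with $m/(2R^2)\to\lambda$ small.

By (a), $\limsup_N\mathbb E\nu_\tau^N[s,\infty)\le C\lambda^{-3/2}e^{-\lambda s}$. The point processes are therefore tight, and no particle escapes to $+\infty$. Let $(\nu_\tau)$ be a joint subsequential limit.

The function $f_N(a)=\frac12X^m(1+X)$, where $X=1+a/(2R^2)$, tends to $e^{\lambda a}$ locally uniformly. Put $g_N=X^{2\lfloor m/4\rfloor}+X^{2m}$. Then $|f_N|\le g_N$ everywhere. For fixed $s>0$ and large $N$, moreover,

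$$|f_N(a)|\le e^{-\lambda s/3}g_N(a)\qquad\text{for }|a|\ge s.$$

When $\big||X|-1\big|\ge s/(2R^2)$, this follows by comparing powers. In the remaining case $X$ is near $-1$, and $1+X=O(R^{-2})$.

By (a), the sums $\int f_N\,d\nu^N_\tau$ thus converge jointly in law to $\int e^{\lambda a}d\nu_\tau$. After decreasing $c$ by a numerical factor, (a) with $2n$ factors bounds their products in $L^2$. Hence (b) gives (7) for every subsequential limit.

We next show that (7) determines the limit. Its left side is the Laplace transform of the measure $\mathbb E[\nu_{\tau_1}\otimes\dots\otimes\nu_{\tau_n}]$, and it is known on an open set. This fixes the measure, and hence all mixed moments of the counts $\nu_\tau[s,\infty)$. Taking equal times and $\lambda_j=c\delta/n$ in (8) gives

$$\mathbb E\,\nu_\tau[s,\infty)^n\le e^{|s|}\,(C_{\beta,b}\,n^{3/2})^n.$$

Multiply the square roots of finitely many counts by independent random signs. The resulting variables have all exponential moments, and their mixed moments are known. Their joint law, and that of the counts, is therefore determined.

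By Brownian scaling, $\lambda^{3/2}G_\lambda(\partial,\partial)\to1/(2\sqrt\pi)$ as $\lambda\to0$. So (7) and (8), with $n=1,2$, give

$$\lambda^{3/2}\int e^{\lambda a}\,d\nu_\tau\longrightarrow\frac1{2\sqrt\pi}\quad\text{in }L^2\text{ as }\lambda\to0. \tag{13}$$

In particular $\nu_\tau$ has infinitely many points almost surely. It follows that the $a^N_i(\tau)$ converge jointly at the chosen times.

By (c) and Kolmogorov's criterion, each curve is tight. Its limit points are stationary, and $b$-periodic if $b<\infty$, so times in $[0,b)$ identify them. Finally, convergence holds for every sequence $b_N\to b$, and a diagonal argument gives continuity in $b$. This proves Theorems 1 and 2. ∎

We record two estimates for $b<\infty$. They hold for large $N$ and in the limit, with constants depending only on $\beta$:

$$\mathbb E\,\nu_\tau[-y,\infty)\le Cy^{3/2}\quad\text{for }y\ge\max(1,1/b), \tag{14}$$

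$$\mathbb P\Big(\sup_\tau|a_i(\tau)-a_i(0)|>y\Big)\le Ce^{-cy^2/b}. \tag{15}$$

For (14), apply (a) with an even $m$ close to a small multiple of $R^2/y$, so that $X^m\ge1/2$ for $a\ge-y$. If $y$ is too large for such an $m$ to exist, the count is at most $N\le Cy^{3/2}$. The bound (15) follows from (c) by chaining.

***The rightmost particle.*** We now take $\theta\ge1$ and $b_N=b<\infty$. The interaction in (2) is nonnegative. The eigenfunctions of $\mathcal H$, multiplied by $\Psi_0$, vanish on the walls of the chamber, have finite energy, and form a complete system. So our operator is the Dirichlet realization of (2).

By the Feynman–Kac formula, (3) is then the law of $N$ nonintersecting Brownian loops weighted by the potential. Their total mass is $\mathcal Z_N=q^{E_0}/\prod_{k\le N}(1-q^k)$.

We separate the top loop from the others, writing it as $s+B(\tau)$ in edge units. The factors are as follows.

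- Its free measure is $(4\pi\alpha b)^{-1/2}ds$ times the law of a Brownian bridge $B$ on $[0,b]$, of variance $2\alpha$ per unit time.
- The trap contributes $q^{\theta N}\exp\big[-\theta\int(s+B)-\frac{\theta}{4R^2}\int(s+B)^2\big]$.
- The normalizations combine to $q^{\theta N}\mathcal Z_{N-1}/\mathcal Z_N=q^{\theta-1/2}(1-q^N)$, which tends to $1$.
- The tilt $e^{-\theta\int B}$ has mean $e^{t/12}$ and adds $-\tau(b-\tau)$ to $B$. From now on $B$ includes this parabola.

The density of $a_1^N(0)$ is therefore $(1+o(1))\rho(s)Q_N(s)$, with the $o(1)$ independent of $s$, where

$$\rho(s)=\frac{\theta b\,e^{t/12-\theta bs}}{\sqrt{4\pi t}},\qquad Q_N(s)=\mathbb E\Big[\mathbf 1_{\{s+B>a_1'\text{ on }[0,b]\}}\,e^{-2(\theta-1)I(s)}\,e^{-\frac\theta{4R^2}\int(s+B)^2}\Big],$$

$$I(s)=\int_0^b\sum_j\frac{d\tau}{(s+B(\tau)-a'_j(\tau))^2}.$$

Here $a'$ is the gas of $N-1$ particles at the same temperature, independent of $B$. By Theorem 1 it converges to $a$.

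Distant curves contribute little to $I$, uniformly in $N$. Indeed, fix a large $y$. By (14) and (15), with high probability all curves beyond some fixed index stay below $-y$. On the event $\sup|s+B|\le y/2$, the particles below $-y$ contribute $O(y^{-1/2})$ in mean, by (14).

We may thus pass to the limit at every $s$ that is not an atom of $\max(a_1-B)$. Since $Q_N\le1$, we obtain an exact equation for the limiting ensemble:

$$1-F_{\beta,b}(s)=\int_s^\infty\rho\,Q,\qquad Q(s)=\mathbb E\Big[\mathbf 1_{\{s+B>a_1\text{ on }[0,b]\}}\,e^{-2(\theta-1)I(s)}\Big], \tag{16}$$

where $I$ is now computed with $a$.

*Proof of Theorem 3(i).* By (13) and the continuity theorem for Laplace transforms, $y^{-3/2}\nu_\tau[-y,\infty)\to2/(3\pi)$ in probability. These variables are bounded in $L^2$ by (13), so the convergence also holds in $L^1$. With $a^-=\max(-a,0)$, put

$$\tilde I(s)=\int_0^b\sum_j\frac{d\tau}{(s+a_j^-(\tau))^2}=\int_0^bd\tau\int_0^\infty\frac{2\,\nu_\tau[-y,\infty)}{(s+y)^3}\,dy.$$

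Stationarity and (14) give, in $L^1$,

$$\sqrt s\,\tilde I(s)\longrightarrow\frac{4b}{3\pi}\int_0^\infty\frac{v^{3/2}\,dv}{(1+v)^3}=\frac b2.$$

By (15) and (16), the event that $\sup|B|$ and $\sup a_1$ are both at most $\sqrt s$ has probability $1-O(e^{-c'\sqrt s})$ for some $c'>0$. On this event, for large $s$, the indicator in (16) equals $1$ and $I=\tilde I\,(1+O(s^{-1/2}))$. Therefore

$$Q(s)=1-(\theta-1)\,b\,s^{-1/2}+o(s^{-1/2}).$$

Integrating against $\rho$ gives (9). ∎

*Proof of Theorem 3(ii).* Put $u=\theta bs+\frac12\log(4\pi t)$, so that $\rho(s)\,ds=e^{t/12}e^{-u}du$. Keep $u$ in a compact set and let $b\to0$; then $s\to+\infty$.

Since $B(0)=0$, we have $Q(s)\le F_{\beta,b}(s)$. For the reverse bound, note that $\mathbb P(s-b^{-1/2}<a_1(0)\le s)=O(\sqrt b)$ by (16). With probability tending to one, $\sup|B|\le1$ and $\sup|a_1-a_1(0)|\le1$. If also $a_1(0)\le s-b^{-1/2}$, then the indicator in (16) equals $1$ and

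$$I(s)\le\int_0^b\Big(4b\,\nu_\tau[-1/b,\infty)+\sum_{a_j(\tau)<-1/b}a_j(\tau)^{-2}\Big)d\tau.$$

By (14), the right side has mean $O(\sqrt b)$. Hence $Q(s)=F_{\beta,b}(s)+o(1)$.

As a function of $u$, the distribution function therefore satisfies $F'=e^{-u}F+o(1)$ locally uniformly, together with $1-F\le e^{t/12}e^{-u}$. The only possible limit is $\exp(-e^{-u})$. ∎

*Proof of the Corollary.* For $\beta=2$, use (1) and $\mathbb EZ(t,0)^2<\infty$.

Conversely, suppose that the representation holds. We may take $p\le2$, and $\mathbb EZ>0$ because $F_{\beta,b}\not\equiv1$. Since $0\le x-1+e^{-x}\le x^p$ for $x\ge0$,

$$1-F_{\beta,b}(s)=\mathbb EZ\;e^{-\gamma s}\big(1+O(e^{-\gamma(p-1)s})\big).$$

This has no relative correction of order $s^{-1/2}$, so (9) forces $\theta=1$. ∎

We have shown that the thermal edge of the harmonically trapped Calogero gas has a scaling limit for every $\beta>0$, and we have characterized it by the series (6). The Fermi factor of [1] is replaced by a Bose factor for the collective modes of the gas. For $\beta>2$, the identity (1) cannot be restored by changing the initial condition, the geometry or the polymer model, as long as the partition function has a finite moment of order greater than one. We have not proved Theorem 3 or the Corollary for $\beta<2$, where the interaction is attractive and the bound $Q\le1$ is lost.

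---

# Supplementary Material

We prove Proposition 4. Constants $c,C$ depend only on $\beta$ and may change from line to line.

## I. Uniform bounds on the moments

### A random walk estimate

**Lemma 5.** *Let $S$ be a simple random walk of $m\ge1$ steps started at $0$, with range $\Omega=\max S-\min S$. For $0\le i,j\le m$ and any $y$,*

$$\mathbb E\Big[e^{\Omega/\sqrt m};\ S_u\ge0\text{ for }u\le i,\ \ S_u\ge S_m\text{ for }u\ge m-j,\ \ S_m=y\Big]\le\frac C{\sqrt{m(1+i)(1+j)}}.$$

*Proof.* We may assume $i,j\le m/3$, at the cost of a constant. Split the walk into its first $i$ steps, its last $j$ steps and the middle part. The range is at most the sum of the three ranges.

The first part stays nonnegative and reaches height $x$ with probability at most $C(1+i)^{-1/2}e^{-cx^2/m}$. For $x\le4\sqrt m$ this is the ballot estimate. For larger $x$, the walk must reach $\lfloor x/2\rfloor$ before $-1$, which has probability at most $2/x$, and must then climb a further $x/2$. The last part obeys the same bound, with $j$ in place of $i$, by time reversal.

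Given these two parts, the middle part has a prescribed increment and at least $m/3$ steps. By reflection and the Gaussian bound on binomial coefficients, it has this increment and range at least $x$ with probability at most $Cm^{-1/2}e^{-cx^2/m}$. Integrating the three tails proves the lemma. ∎

### Absolute convergence of the path sum

Since $0\le\tau_j-\tau_i\le b_N-\delta$, the contraction (12) is at most

$$w(k)=\alpha k_++\frac{\alpha|k|}{e^{\delta|k|/(2R)}-1}. \tag{17}$$

Note that $w$ is itself the equal time contraction for $b_N=\delta/2$. Let $\bar\Sigma^{(r)}$ be the part of the path sum with $r$ jumps, with all weights replaced by their absolute values and all contractions by $w$.

**Lemma 6.** *If $M\le c\delta R^2$, then*

$$\bar\Sigma^{(r)}\le C^n\Big(\frac{CM}{\delta R^2}\Big)^r\prod_jNm_j^{-3/2}. \tag{18}$$

*Proof.* Expand each contraction into the two terms of (17). The first term gives a *vacuum pair*: a downward jump of size $k$, followed later by an upward jump of size $k$, with weight $\alpha k$. The second gives a *thermal pair*, of either orientation.

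Concatenate the excursions, and introduce the following quantities.

- $K$ is the sum of the sizes $|k|$ of the thermal pairs.
- $V$ is the total size of the vacuum pairs that are open at a given step, and $V^*$ is its maximum.
- $\Omega_j$ is the range of the walk formed by the $\pm1$ steps of excursion $j$, ignoring its jumps.

Closed pairs do not affect the current height $l$, and open vacuum pairs lower it by $V$. Hence at every step

$$l+V\le L:=K+\sum_j\Omega_j.$$

Both $l$ and $V$ are nonnegative, so $l\le L$ and $V^*\le L$.

Put $\varepsilon=\delta/(8R)$. For small $c$, the product of the factors $|1+(\alpha-1)l/N|$ is at most

$$e^{|\alpha-1|ML/N}\le e^{\varepsilon L}\le e^{-\varepsilon V^*}e^{2\varepsilon K}\prod_je^{2\varepsilon\Omega_j}. \tag{19}$$

Note that $2\varepsilon\le1/(4\sqrt{m_j})$. We now perform three sums.

*The $\pm1$ steps.* Fix the values of all jumps, and the steps $\sigma_1<\dots<\sigma_{r_j}\le m_j+1$ at which they occur in excursion $j$. Its walk is nonnegative before the first jump, and at least its final value after the last jump. The final value is prescribed by the jumps. By Lemma 5, the sum over walks with weight $2^{-m_j}e^{2\varepsilon\Omega_j}$ is at most

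$$C\,\big[m_j\,\sigma_1\,(m_j+2-\sigma_{r_j})\big]^{-1/2}. \tag{20}$$

When $r_j=0$ it is at most $Cm_j^{-3/2}$. These bounds do not depend on the values of the jumps.

*The positions of the jumps.* The sum of (20) over $\sigma$ is at most $Cm_j^{-3/2}(Cm_j)^{r_j}/r_j!$. Include the factor $N$ for each excursion and $1/N$ for each jump. Summing over $r_1+\dots+r_n=r$ gives at most

$$\frac{(CM/N)^r}{r!}\;C^n\prod_jNm_j^{-3/2}. \tag{21}$$

*The matchings and the values of the jumps.* The remaining weight $e^{2\varepsilon K-\varepsilon V^*}$ depends only on the ordered list of jumps and their matching. Suppose that $2v$ specified jumps belong to vacuum pairs.

A thermal pair, summed over $k$ with the factor $e^{2\varepsilon|k|}$, has weight at most $C\varepsilon^{-2}$. The thermal jumps therefore contribute at most $(r-2v)!\,(C/\varepsilon)^{r-2v}$.

For the vacuum pairs we claim that

$$\sum_{\text{matchings, sizes}}\mathbf 1_{\{V^*\le h\}}\prod_{\text{pairs}}k\ \le\ (2h)^{2v}. \tag{22}$$

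To see this, read the jumps in order and charge the weight $k$ when a pair closes. A jump may open a pair, with at most $h$ choices of size. Or it may close one of the open pairs, and the total weight of these choices is the current value of $V$, which is at most $h$. This proves (22).

Integrating (22) against $\varepsilon e^{-\varepsilon h}dh$ shows that the vacuum jumps contribute at most $(2v)!\,(C/\varepsilon)^{2v}$. There are $\binom r{2v}$ choices of these jumps, so the third sum is at most $(r+1)\,r!\,(C/\varepsilon)^r$. Multiplying by (21) gives (18). ∎

We decrease $c$ so that (18) is summable in $r$ with ratio at most $1/2$. In the basis of monomials in the $p_k$, every $J_k$ has nonnegative entries. Lemma 6 therefore also justifies applying Wick's theorem term by term.

### From the Fock space to $N$ particles

The numerator of (3) and its Fock space version have the same contribution from each degree $d\le N$. The denominators are at least $1$, and their ratio is $\prod_{k>N}(1-q^k)\to1$. It remains to bound the contributions of $d>N$ on both sides.

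Each step changes the total degree by one. Starting from degree $d$, all intermediate degrees thus lie in $[d-M,d+M]$. For $d>N$, the semigroup factors together are at most $e^{-\delta(d-M)/R}$.

Let $\mathsf p(d)$ be the number of partitions of $d$. We use the bound $\sum_d\mathsf p(d)e^{-xd}\le e^{\pi^2/(6x)}$. In this subsection, $O(R)$ may depend on $\beta$, $n$ and $\delta$.

*The Fock space side.* Let $c_d\ge0$ be the degree $d$ trace of the product of the path operators, with absolute weights and without semigroup factors. By Lemma 6 and the remark after (17), $\sum_dc_de^{-\delta d/(2R)}\le e^{O(R)}$. Hence

$$\sum_{d>N}c_d\,e^{-\delta(d-M)/R}\le e^{O(R)-\delta R^2/2}.$$

*The particle side.* Transport the inner product by $U$. Then $x_i$ and $D_i$ are adjoint, and different degrees are orthogonal. Let $g$ be homogeneous of degree $d$ and symmetric in $x_2,\dots,x_N$. Since $\sum_ix_iD_i=\mathcal E+\theta\sum_{i<j}(1-s_{ij})$,

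$$\|D_1g\|^2\le\sum_i\|D_ig\|^2\le(d+\theta N)\|g\|^2.$$

Here we used that $\sum_{i<j}(1-s_{ij})$ acts on such $g$ as $N(1-\Pi)$, where $\Pi$ is the orthogonal projection onto symmetric polynomials. By adjointness, $\|x_1g\|^2\le(d+1+\theta N)\|g\|^2$.

Consequently $UP_mU^{-1}$ has norm at most $N(1+\alpha(d+m)/N)^{m/2}$ on symmetric polynomials of degree at most $d$. If $c\le\theta$, the degrees $d>N$ contribute at most

$$N^n\sum_{d>N}\mathsf p(d)\,e^{-\delta(d-M)/R}\,e^{\alpha M(d+M)/(2N)}\le e^{O(R)-\delta R^2/4}.$$

We conclude that, uniformly over $M\le c\delta R^2$,

$$\mathbb E\prod_jP_{m_j}(\tau_j)=(1+o(1))\,\Sigma_N+o(1). \tag{23}$$

Since $Nm_j^{-3/2}\ge1$, this and Lemma 6 prove Proposition 4(a).

## II. Asymptotic analysis at the edge

By (18) and (23), it suffices to find the limit of the term with given $r_1,\dots,r_n$ and a given matching. Measure heights and jumps in units of $R$, and numbers of steps in units of $2R^2$. The term becomes a Riemann sum over the positions and values of the jumps.

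The bounds (19) and (20) dominate this sum by an integrable function. Indeed, the singularities in the positions are inverse square roots, and the thermal weights decay exponentially. Also $V^*$ is at least the size of each vacuum pair, so the vacuum weights decay exponentially as well. By (20), the terms with a final jump at step $m_j+1$ contribute $O(1/R)$. We may therefore fix the scaled values of the jumps, and distinct scaled positions in the interior.

Consider a stretch of about $2uR^2$ steps without jumps, from height $hR$ to height $h'R$, with compatible parity. Its total weight is

$$\frac2R\big(G_u(h,h')+o(1)\big). \tag{24}$$

For each end at height $0$, the corresponding argument is replaced by $\partial$ and there is a further factor $1/R$.

When $\alpha=1$, this follows from the reflection principle and Stirling's formula. For general $\alpha$, restrict first to heights $O(R)$. Telescoping $l^2$ along the stretch gives

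$$\sum_{\text{down steps}}l=\tfrac12\sum_{\text{all steps}}l+O(R^2).$$

So the product of the factors $1+(\alpha-1)l/N$ equals $\exp[(\alpha-1)\int h\,du+o(1)]$. A simple random walk bridge conditioned to stay nonnegative converges, after diffusive scaling, to the corresponding conditioned Brownian bridge, including when its endpoints are at $0$ [19]. The restriction on heights is removed by Lemma 5, whose exponential moment is stronger than the one needed in (19). This proves (24). The same estimate lets us restrict the heights before the jumps to a compact set.

We now count factors for one excursion with $r$ jumps. For given jumps, parity allows exactly one of the lengths $m$ and $m+1$. Each of the $r$ heights before a jump runs over one parity class, giving $(R/2)\,dh$. Including the prefactor $N$, the average over the two lengths, and the two ends at $0$, the total factor is

$$N\cdot\frac12\cdot R^{-2}\Big(\frac2R\Big)^{r+1}\Big(\frac R2\Big)^r=1.$$

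Each jump has weight $1/(2N)$, and the sum over its position gives $2R^2du$. This leaves $du/R$ per jump. By (12), the sum over the value of a matched pair gives $R^2\,C_b\,dk$.

All powers of $R$ cancel, and the limit is the corresponding term of (6). The bound (8) is the limit of (18). This proves Proposition 4(b).

## III. Regularity in imaginary time

We apply Davies' exponential weight method [20] to singular values.

The quadratic form of $\mathcal H$ is $\int|\nabla g|^2\Psi_0^2\,dx$. Its domain is the closure of the Lipschitz functions on the chamber. Indeed, such a function extends symmetrically to $\mathbb R^N$, and can be approximated in the form norm by symmetric polynomials through truncation, mollification and Hermite expansion.

Let $f$ be real and bounded, with $|\nabla f|\le1$, and put $\mathcal A=e^{uf}\mathcal He^{-uf}$. Then

$$\operatorname{Re}\langle g,\mathcal Ag\rangle=\int\big(|\nabla g|^2-u^2|\nabla f|^2|g|^2\big)\Psi_0^2\,dx,$$

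so $\operatorname{Re}\mathcal A\ge\mathcal H-u^2$ as forms. Let $e_1\le e_2\le\cdots$ be the eigenvalues of $\mathcal H$.

Evolve $k$ linearly independent vectors by $e^{-\tau\mathcal A}$. The logarithmic derivative of the volume they span is minus the real part of the trace of $\mathcal A$ compressed to their span. By the min–max principle, this derivative is at most $-\sum_{j\le k}(e_j-u^2)$.

The product of the $k$ largest singular values of $e^{-\tau\mathcal A}$ is therefore at most $\prod_{j\le k}e^{-\tau(e_j-u^2)}$, for every $k$. Weak logarithmic majorization gives, for all Schatten norms,

$$\|e^{-\tau\mathcal A}\|_p\le e^{u^2\tau}\|e^{-\tau\mathcal H}\|_p.$$

Hölder's inequality in (3), with $1/p=\tau T$, now yields

$$\mathbb E\,e^{u(f(x(\tau))-f(x(0)))}=\frac{\operatorname{Tr}\big[e^{-(1/T-\tau)\mathcal H}e^{-\tau\mathcal A}\big]}{\operatorname{Tr}e^{-\mathcal H/T}}\le e^{u^2\tau}.$$

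At $T=0$ the operator norm bound gives the same conclusion. Take for $f$ a truncation of the ordered coordinate $x_i$, and remove the truncation by Fatou's lemma. In edge units this is Proposition 4(c). It also provides the continuous version of the process (3). ∎
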